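\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\diam}{diam}

\title{The Multilevel Network SUM-Game:\\ A Diameter Threshold for Convergence and Hardness Below It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multilevel network SUM-game, each of the $n$ nodes of a graph may pay a price $\alpha$ to become a gateway.
Gateways are at distance $0$ from each other, and a node minimizes its payment plus the sum of its distances.
Abshoff, Cord-Landwehr, Jung and Skopalik showed for $\alpha\ge4$ that improving responses can lead from a single gateway to an equilibrium if the diameter exceeds $2\alpha+1$.
We determine how far this guarantee can be improved.
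If the diameter exceeds $\alpha$, an equilibrium can be reached from every profile within $3n$ steps.
For every non-integral $\alpha\ge 11$ this is best possible: there are graphs of diameter $\lfloor\alpha\rfloor$ in which no equilibrium can be reached from any single gateway.
For integral $\alpha\ge 11$, the same happens at diameter $\alpha-2$.
Below the threshold, for $n\ge3\alpha$ and every diameter $4\le D\le\alpha-O(1)$, we construct weakly acyclic instances in which every convergent sequence from a certain single gateway has length $2^{\Omega(\alpha-D)}$.
Deciding weak acyclicity is PSPACE-complete, both at diameter $4$ and at diameter at least $\alpha-\alpha^{\varepsilon}$, for any fixed $\varepsilon>0$.
In all these instances, the social optimum is an equilibrium.
\end{abstract}

\section{Introduction}
Access to a fast backbone is worth buying only if others buy it too, but it is worth less if a neighbor already provides it.
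Participants who react to each other may therefore keep joining and leaving, even when a stable and efficient configuration exists.
Whether they can settle down depends on the slow network that connects them.

Abshoff, Cord-Landwehr, Jung and Skopalik~\cite{ACJS} introduced multilevel network games to model this situation, and found that a large diameter of the slow network makes convergence possible.
We locate the diameter at which this guarantee ends.
We also show that below it the dynamics can simulate arbitrary polynomial-space computations.

\paragraph{Model and Notations.}
We use the SUM-game of~\cite{ACJS}.
An instance consists of a connected undirected graph $G=(V,E)$, with $n$ nodes and hop distance $d$, and a price $\alpha>0$.
A \emph{profile} is a nonempty set $S\subseteq V$ of \emph{gateways}.
We call the nodes in $S$ \emph{open} and the others \emph{closed}.
A node $v$ has costs
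\[
\sum_{u\in V}\min\{d(v,u),\,d(v,S)+d(u,S)\},
\]
plus $\alpha$ if it is open.
The social costs are the sum of the costs of all nodes.

An \emph{improving response} (IR) is a step in which one node opens or closes and thereby strictly lowers its costs.
A sole gateway may not close.
A profile that admits no IR is a \emph{Nash equilibrium} (NE).
Since a node has only two strategies, all our results also apply to best responses.

\paragraph{Our Questions.}
A sequence of IRs is \emph{convergent} if it ends in a NE.
An instance is \emph{weakly acyclic}~\cite{Young} if a convergent sequence starts at every profile.
For $\alpha\le n-1$, the profile $V$ is both a NE and a social optimum~\cite[Proposition~2.2 and Lemma~2.3]{ACJS}.
In this range, we ask which diameter guarantees that some NE can be reached, how long a shortest convergent sequence can be, and how hard it is to decide whether one exists.
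Lower bounds for these questions hold for every order of moves, even one chosen by a central coordinator.

\paragraph{Related Work.}
The closest results are in~\cite{ACJS}.
Proposition~2.7 there states that a convergent sequence exists if $4\le\alpha\le n-1$, $\diam(G)>2\alpha+1$, and there is exactly one initial gateway.
Theorem~2.10 gives an instance with $11$ nodes and $\alpha=7$ that is not weakly acyclic.
We know of no later improvement of the diameter condition, and of no superpolynomial lower bound or hardness result for convergence in this game.
For network creation games, where nodes buy edges, Kawald and Lenzner~\cite{KL} study convergence and best-response cycles.

Questions about the long-run behavior of improvement dynamics were shown to be PSPACE-complete for graphical games by Fabrikant and Papadimitriou~\cite{FP}, and for weighted congestion games and other succinct games by Mirrokni and Skopalik~\cite{MS}.
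See~\cite{FJS} for the connection to weak acyclicity.
Those reductions give different players different payoff functions or strategy sets.
In the SUM-game, all nodes have the same two strategies and the same price, and every auxiliary node of a gadget is a player as well.

We use two known ideas.
Our intermediate problem is a restricted form of propositional planning, which Bylander~\cite{Byl} showed to be PSPACE-complete; we prove the version that we need.
In Lemma~\ref{lem:complete}, we first exhaust all openings and then perform closings.
This is the usual monotonicity argument for games with strategic complementarities (cf.~\cite{Top}).

\paragraph{Our Results.}
If $\diam(G)>\alpha$, then the game is weakly acyclic and $3n$ IRs suffice from every profile.
If $\diam(G)>\alpha+1$, then the social optimum is the only NE (Theorem~\ref{thm:upper}).
For $\alpha\ge11$, the first condition is optimal if $\alpha$ is not an integer, and optimal up to an additive $2$ otherwise (Theorem~\ref{thm:tight}).
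The second condition is optimal for all $\alpha\ge4$ (Proposition~\ref{prop:unique}).

For $n\ge3\alpha$ and every diameter $4\le D\le\alpha-O(1)$, weakly acyclic instances can require $2^{\Omega(\alpha-D)}$ steps from a single gateway (Theorem~\ref{thm:exp}).
For $\alpha=n/3$ and $D=4$, this is $2^{\Omega(n)}$, which is optimal up to the constant in the exponent.
Finally, weak acyclicity and the existence of a convergent sequence are PSPACE-complete, even close to the threshold (Theorem~\ref{thm:pspace}).
So unless $\mathrm{P}=\mathrm{PSPACE}$, the diameter condition cannot be extended to an efficiently testable characterization.

\section{The SUM-Game with Large Diameter}
In this section, we locate the threshold.
We begin with a description of the IRs that is used throughout the paper.

Fix a profile $S$ and a node $v$ with $S\ne\{v\}$, and write $r(u)\coloneqq d(u,S\setminus\{v\})$.
The distance that $v$ pays for $u$ is $\min\{d(v,u),r(v)+r(u)\}$ if $v$ is closed, and $\min\{d(v,u),r(u)\}$ if $v$ is open.
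By being open, $v$ therefore saves the \emph{gain}
\begin{equation}\label{eq:gain}
g_v\coloneqq\sum_{u\in V}\min\bigl\{\max\{d(v,u)-r(u),0\},\ r(v)\bigr\}.
\end{equation}
Opening is an IR exactly if $g_v>\alpha$, and closing is an IR exactly if $g_v<\alpha$.
We call the term of $u$ in~\eqref{eq:gain} its \emph{contribution}.

A profile is \emph{saturated} if no node can improve by opening.
A node is \emph{dominated} if it is open or has an open neighbor, and a profile is \emph{dominating} if all nodes are dominated.
Let
\[
\tau\coloneqq n-2-\lfloor\alpha\rfloor .
\]

\begin{lemma}\label{lem:gain}
\begin{enumerate}[(a)]
\item Every node $u$ with $d(v,u)>r(u)$ contributes at least $1$ to $g_v$, and every gateway other than $v$ contributes $r(v)$.
In particular, an undominated node has gain at least $2|S|$.
\item Suppose that $v$ has an open neighbor and exactly $c$ closed neighbors.
Then $g_v\le n-1-c=\lfloor\alpha\rfloor+1+\tau-c$, with equality if $S$ is dominating.
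Hence $g_v\le\alpha$ if $c\ge\tau+1$, and $g_v<\alpha$ if $c\ge\tau+2$.
If $c\le\tau$ and $S$ is dominating, then $g_v>\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate from~\eqref{eq:gain}.
In (b) we have $r(v)=1$, so $g_v$ counts the nodes $u$ with $d(v,u)>r(u)$.
The open neighbors of $v$ are counted, while $v$ and its closed neighbors are not.
If $S$ is dominating, every remaining node $u$ has $r(u)\le1<d(v,u)$ and is counted.
\end{proof}

\subsection{Convergence Properties}

\begin{theorem}\label{thm:upper}
If $\diam(G)>\alpha$, then a convergent sequence of at most $3n$ IRs starts at every profile.
If $\diam(G)>\alpha+1$, then $V$ is the only saturated profile, and hence the only NE.
\end{theorem}

The proof rests on a bound for undominated nodes on a shortest path.

\begin{lemma}\label{lem:path}
Let $P$ be a shortest path with $D$ edges, and let $v$ be a node of $P$ with $r(v)\ge2$.
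If every end $x\ne v$ of $P$ satisfies $r(x)<\max\{2,d(v,x)\}$, then $g_v\ge D+r(v)-2$.
\end{lemma}
\begin{proof}
We may assume that $v$ is closed.
Since $g_v\ge r(v)$, we may also assume $D\ge3$.
Let $f(u)\coloneqq d(v,u)-r(u)$.
The node $v$ splits $P$ into one or two \emph{sides} $v=u_0,u_1,\dots,u_j$ with $j\ge1$.
For each side, we find a set $A\cup B$ that contains a gateway and satisfies
\begin{equation}\label{eq:side}
\sum_{w\in A\cup B}\min\{f(w),2\}\ge j .
\end{equation}

First suppose that $f(u_j)>0$.
We have $f(u_0)<0$, and $f$ grows by $0$, $1$ or $2$ along each edge of the side.
So the least $m$ with $f(u_m)>0$ satisfies $f(u_m)\in\{1,2\}$.
Let $A\coloneqq\{u_m,\dots,u_j\}$, and let $B$ consist of the nodes other than $u_m$ on a shortest path from $u_m$ to $S$.
Then $|B|=r(u_m)=m-f(u_m)\le m-1$.

A node $w\in B$ at distance $i$ from $u_m$ has $r(w)=r(u_m)-i$ and $d(v,w)\ge m-i$, so $f(w)\ge1$.
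If $w$ also lies in $A$, then $d(v,w)=m+i$ and $f(w)\ge2$, so we may count it twice.
The sum in~\eqref{eq:side} is thus at least $f(u_m)+(j-m)+|B|=j$.

If $f(u_j)\le0$, the assumption on the ends gives $j=1$ and $r(u_1)=1$.
In this exceptional case, let $m\coloneqq1$ and $A\coloneqq\emptyset$, and let $B$ consist of one gateway adjacent to $u_1$.
Then~\eqref{eq:side} holds as well.

Suppose that there is a second side, with data $u'_{m'},A',B'$.
As $D\ge3$, at most one side is exceptional.
The set $B$ lies within distance $m-1$ of $u_m$, or within distance $m$ in the exceptional case, and likewise for $B'$.
Since $d(u_m,u'_{m'})=m+m'$, the sets $B$ and $B'$ are disjoint.
All nodes of $A'$ are at distance at least $m+m'$ from $u_m$, so $A'\cap B=\emptyset$, and symmetrically $A\cap B'=\emptyset$.
Also $A\cap A'=\emptyset$.

Adding~\eqref{eq:side} over the sides therefore accounts for a gain of $D$.
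At least one gateway was counted with $2$ although it contributes $r(v)$, which gives the remaining $r(v)-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $P$ be a shortest path with $D=\diam(G)>\alpha$ edges, and let $S\ne V$ be saturated.
Gains are integers, so every closed node has gain at most $D-1$.

\emph{All nodes of $P$ are dominated.}
Let $x,y$ be the ends of $P$, with $d(x,S)\ge d(y,S)$.
If $d(x,S)\ge2$, then $d(y,S)\le d(x,S)\le g_x<D$, and Lemma~\ref{lem:path} gives the contradiction $g_x\ge D$.
So both ends are dominated.
The lemma now excludes any other undominated node on $P$.

\emph{The structure of $S$.}
The path $P$ contains a closed node, since otherwise every closed node would have gain at least $|S|>D$.
If $u\in P$ is closed, then all nodes of $P$ contribute to $g_u$, except for $u$ and its closed neighbors on $P$.
The first closed node of $P$ has at most one such neighbor, so it gains at least $D-1$ from $P$.
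For $D>\alpha+1$, this contradicts saturation and proves the second claim.

In general, it shows that no node outside $P$ contributes to this gain, and so $S\subseteq P$.
Hence every closed node $u\in P$ has an open neighbor on $P$.
Since $g_u\le D-1$, it also has a closed neighbor on $P$, and no node outside $P$ contributes to $g_u$.
We conclude:
\begin{enumerate}[(i)]
\item The ends of $P$ are open, and the closed nodes of $P$ come in adjacent pairs.
\item A dominated node outside $P$ is adjacent to all closed nodes of $P$.
\end{enumerate}

\emph{Progress.}
If $S$ is not a NE, some $v\in S$ has $g_v<\alpha<D$.
By (i) and Lemma~\ref{lem:path}, $v$ has an open neighbor, which lies on $P$.

We claim that $v$ also has a closed neighbor $u$ on $P$.
If not, any closed pair of $P$ contains a node at distance at least $3$ from $v$.
By (ii), $v$ then has no neighbor outside $P$.
So all neighbors of $v$ are open and $g_v=n-1\ge D$, a contradiction.

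Now the following three steps are IRs:
\begin{enumerate}[I:]
\item $v$ closes.
\item $u$ opens. It has become undominated and the ends of $P$ are still open, so $g_u\ge D$ by Lemma~\ref{lem:path}.
\item $v$ opens. Both of its neighbors on $P$ are open and all nodes of $P$ are dominated, so the $D$ other nodes of $P$ contribute to $g_v$.
\end{enumerate}
They lead to $S\cup\{u\}$.

The profile $V$ is a NE because $\alpha<D\le n-1$.
Thus, whenever a profile is not a NE, one or three IRs increase the number of gateways.
\end{proof}

\subsection{Tightness}
The next theorem shows that the diameter condition cannot be weakened further, even for a freely chosen single initial gateway.

\begin{theorem}\label{thm:tight}
Let $\alpha\ge11$ and $n\ge3\alpha$.
If $\alpha$ is not an integer, let $D\coloneqq\lfloor\alpha\rfloor$.
Otherwise, let $D\coloneqq\alpha-2$ and assume that $n-\alpha$ is even.
Then there is a graph with $n$ nodes and diameter $D$ in which no convergent sequence starts at any profile with one gateway.
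\end{theorem}
\begin{proof}
Let $b\coloneqq2$ if $\alpha$ is an integer, and $b\coloneqq1$ otherwise.
Put $h\coloneqq\lfloor\alpha\rfloor-2b$.
The assumptions give $\tau>\alpha$ and $2(h-1)>\alpha$.

Take a complete multipartite graph on $Q=Q_1\cup Q_2$, where $Q_1$ has $\tau+b$ nodes in parts of size $b$, and $Q_2$ has $b+1$ nodes in parts of size $1$.
Add a node $t$ adjacent to all of $Q_2$, and a path $p_1,\dots,p_h$ with $p_1$ adjacent to all of $Q_1$.
This graph has $n$ nodes and diameter $d(t,p_h)=h+2=D$.

Consider the property that all open nodes of $Q$ lie in one part.
It holds for every profile with one gateway.
IRs preserve it: if one part contains an open node, every node in another part has an open neighbor and at least $|Q|-2b=\tau+1$ closed neighbors, so it does not open.
It remains to show that no NE $S$ has this property.

\emph{Case 1: some node of $Q\cup\{p_1\}$ is open.}
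This node is adjacent to at least $\tau>\alpha$ nodes of $Q_1$.
These have distance at least $2$ from each of $t,p_2,\dots,p_h$.
By Lemma~\ref{lem:gain}(a), the nodes $t,p_2,\dots,p_h$ are therefore open.
An open node of $Q$ has at least $|Q|-b\ge\tau+2$ closed neighbors, so in a NE it has no open neighbor.
In particular, all nodes of $Q_2$ are closed.

If $p_1$ is open, then all nodes of $Q_1$ are closed.
So $g_{p_1}\le\lfloor\alpha\rfloor+1-b<\alpha$, and $p_1$ closes.
If $p_1$ is closed, some part of $Q_1$ contains an open node.
This whole part is open, since an undominated node would gain at least $2h>\alpha$.
Then $S$ is dominating and $p_1$ has exactly $\tau$ closed neighbors, so $p_1$ opens.

\emph{Case 2: all nodes of $Q\cup\{p_1\}$ are closed.}
If $t$ or $p_2$ is open, the nodes of $Q_1$ are at distance $2$ from $S$.
As before, $p_3,\dots,p_h$ are then open, and so a node of $Q_1$ gains at least $2(h-1)>\alpha$.
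Otherwise $S\subseteq\{p_3,\dots,p_h\}$ and $d(t,S)\ge5$.
Lemma~\ref{lem:path}, applied to a shortest path from $t$ to $p_h$, gives $g_t\ge D+3>\alpha$.
\end{proof}

\begin{proposition}\label{prop:unique}
For $\alpha\ge4$ and $n\ge3\alpha$, some graph with $n$ nodes and diameter $\lfloor\alpha\rfloor+1$ has a NE $S\ne V$ whose social costs are $\Omega(n/\alpha)$ times the optimum.
\end{proposition}
\begin{proof}
Split a clique of $\tau+2$ nodes into sets $Q_1,Q_2$ of at least two nodes each.
Add two paths with at least two nodes each and $\lfloor\alpha\rfloor$ nodes in total, and join the first node of the $i$-th path to all of $Q_i$.
The set $S$ of path nodes is dominating.
Every node has an open neighbor, each clique node has $\tau+1$ closed neighbors, and each path node has at most $\tau$.
By Lemma~\ref{lem:gain}(b), $S$ is a NE.
Its social costs are at least $(\tau+2)(\tau+1)=\Omega(n^2)$, while those of $V$ are $\alpha n$.
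\end{proof}

\section{The SUM-Game Below the Threshold}
In this section, we prove the following two theorems.

\begin{theorem}\label{thm:exp}
Let $n\ge3\alpha$, and let $D$ be an integer with $4\le D\le\alpha-1350$.
There is a weakly acyclic instance with $n$ nodes, price $\alpha$, diameter $D$, and a node $a$, such that every convergent sequence starting at $\{a\}$ has at least $2^{\lfloor(\alpha-D)/1350\rfloor}$ steps.
\end{theorem}

\begin{theorem}\label{thm:pspace}
It is PSPACE-complete to decide whether an instance of the SUM-game is weakly acyclic, and to decide whether a convergent sequence starts at a given profile with one gateway.
Both problems remain hard for $n=3\alpha$ and diameter $4$.
For every fixed $\varepsilon>0$, they also remain hard for $n=3\alpha$ and diameter at least $\alpha-\alpha^\varepsilon$.
\end{theorem}

For $D\le\alpha/2$, the exponent in Theorem~\ref{thm:exp} is optimal up to a factor of $O(\log(n/\alpha))$.

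\begin{proposition}
For $1\le\alpha\le n-1$, a shortest convergent sequence from a given profile, if one exists, has at most $(en/\alpha)^\alpha+n$ steps.
\end{proposition}
\begin{proof}
A shortest sequence repeats no profile, and there are at most $(en/\alpha)^\alpha$ profiles with $|S|\le\alpha$.
Once $|S|>\alpha$, all closed nodes can open in turn, as already observed in~\cite{ACJS}.
\end{proof}

\subsection{Rule Systems}
We reduce from a one-player puzzle.
A \emph{rule system} has a finite set $X$ of \emph{items}, a \emph{goal} $x^*\in X$, and a set $R$ of \emph{rules}.
A rule is a triple $(I,x,F)$, where $I$, $\{x\}$ and $F$ are disjoint subsets of $X$.
A state is a set $Y\subseteq X$.
A \emph{move} either removes an item from $Y$, or adds an item $x\notin Y$ for which some rule $(I,x,F)$ satisfies $I\subseteq Y$ and $F\cap Y=\emptyset$.
A \emph{solution} is a sequence of moves from $\emptyset$ to a state that contains $x^*$.

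Let $H$ be the undirected graph on $X$ that joins $x$ to all of $I$, for each rule $(I,x,F)$, and let $\Delta$ be its maximum degree.
We require of every rule system that
\begin{equation}\label{eq:clean}
N_H(x)\subseteq I\cup F\qquad\text{for each rule }(I,x,F).
\end{equation}
This condition will allow a node to check $I\subseteq Y$ just by counting its open neighbors.

\begin{lemma}\label{lem:rules}
It is PSPACE-hard to decide whether a rule system has a solution.
For every $m\ge1$, there is a solvable rule system with $6m+3$ items, $7m+3$ rules and $\Delta=4$, in which every solution has at least $2^m$ moves.
\end{lemma}
\begin{proof}
A \emph{program} over Boolean variables is a loopless directed graph whose nodes are \emph{instructions}.
Each instruction is ``skip'', ``test $\lambda$'' or ``set $\lambda$'' for a literal $\lambda$.
Two skip instructions are marked as start and end.
A literal $\lambda$ is \emph{true} after a walk if the walk contains ``set $\lambda$'' with no later ``set $\neg\lambda$''.
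A \emph{run} is a walk from the start that enters ``test $\lambda$'' only when $\lambda$ is true.

It is PSPACE-hard to decide whether some run reaches the end.
Indeed, given a Turing machine with a binary tape of polynomial length, use one variable per cell and begin by setting the initial tape contents.
Use one skip instruction per pair of state and head position, and implement each transition at each position by a test followed by a set.
Accepting states lead to the end.

Given a program, let the items be its instructions and literals, and let the goal be the end.
There are three kinds of rules.
\begin{enumerate}
\item The start $q_0$ has the rule $(\emptyset,q_0,X\setminus\{q_0\})$.
\item Each arc $(q,q')$ gives a rule $(I,q',F)$.
The set $I$ contains $q$, and also $\lambda$ if $q'$ is ``test $\lambda$''.
The set $F$ contains all instructions except $q$ and $q'$, and also $\lambda$ and $\neg\lambda$ if $q'$ is ``set $\lambda$''.
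\item Each instruction $q$ of the form ``set $\lambda$'' gives a rule $(\{q\},\lambda,F)$, where $F$ contains all instructions except $q$.
\end{enumerate}
In $H$, a literal is adjacent only to instructions, and an instruction is adjacent only to instructions and to its own literal.
So~\eqref{eq:clean} holds.

Any run can be followed by moves that keep the current instruction and the true literals in $Y$.
To traverse $(q,q')$, apply its rule and remove $q$.
If $q'$ is ``set $\lambda$'', remove $\lambda$ and $\neg\lambda$ beforehand, and add $\lambda$ afterwards.

Conversely, we claim that after $j$ moves, each instruction in $Y$ is the last one of a run with at most $j$ instructions after which all literals in $Y$ are true.
Removals and the first rule clearly preserve this.
The second kind of rule extends the run of $q$ to $q'$: a tested literal is in $Y$ and hence true, and a variable that is set has no literal in $Y$.
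For the third kind, $q$ is the only instruction in $Y$, and $\lambda$ is true after its run.
This proves the claim, and with it the hardness.

For the second statement, we use a binary counter on variables $b_1,\dots,b_m$.
Besides start and end, it has a skip instruction $e_0=y_0$ and, for $1\le i\le m$, the instructions
\[
e_i=\text{set }\neg b_i,\qquad o_i=\text{set }b_i,\qquad y_i=\text{test }b_i,\qquad \bar y_i=\text{test }\neg b_i .
\]
The arcs are $\text{start}\to e_m$ and $y_m\to\text{end}$, together with $e_i\to e_{i-1}$, $y_{i-1}\to y_i$ and $y_{i-1}\to\bar y_i\to o_i\to e_{i-1}$ for $1\le i\le m$.
The only run that reaches the end visits $e_0$ once for each of the $2^m$ counter values.
There are $4m+3$ instructions, $2m$ literals, $5m+2$ arcs and $2m$ set instructions, and $H$ has maximum degree $4$.
\end{proof}

\subsection{The Construction}
Fix a rule system, and put
\[
K\coloneqq2\Delta+4,\qquad s\coloneqq|X|+K+3+K|R| .
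\]
Let $\alpha$ and the integers $n$ and $D$ satisfy
\begin{equation}\label{eq:param}
\alpha\ge9s,\qquad n\ge3\alpha,\qquad 4\le D\le\alpha-3s .
\end{equation}
Put $\ell\coloneqq\lfloor\alpha\rfloor+1-3s$.
Then $s\ge K+4$, $\ell>\max\{D,2\alpha/3\}$, and $\tau-s>\alpha+3$.

The open item nodes will encode the state $Y$.
Each rule gets a block of nodes, and only one block can be open at a time.
A reset node keeps closing the open block, which rules out a NE.
This ends only when the goal opens and triggers a self-supporting latch.

The graph $G$ has the following nodes.
\begin{itemize}
\item The \emph{controls} are the items $X$, a \emph{reset node} $\rho$, and a \emph{latch} $\Lambda$ of $K+2$ nodes.
Each control $v$ has a \emph{threshold} $\theta_v$, which is $K$ for items, $2$ for $\rho$, and $K+1$ for latch nodes.
\item Each rule $\mu$ has a \emph{rule block} $M_\mu$ of $K$ nodes.
Controls and rule blocks together have $s$ nodes.
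\item There are $\tau-s$ \emph{fillers}.
They are divided into one block $\{z\}$ and further blocks of size $2$ or $3$.
\item There are $3s$ \emph{pads}, an \emph{anchor} $a$, and a \emph{tail} $T$ of $\ell$ nodes.
\end{itemize}
In total, these are $\tau+3s+1+\ell=n$ nodes.
A \emph{block node} is a filler or a node of a rule block.
The edges are as follows.
\begin{enumerate}[(E1)]
\item Block nodes in different blocks are adjacent.
Each pad is adjacent to all other pads and to all block nodes.
\item The items induce $H$, and $\Lambda\cup\{x^*\}$ is a clique.
The nodes of $\Lambda\cup\{\rho\}$ are adjacent to all nodes of all rule blocks.
\item For each rule $\mu=(I,x,F)$, the item $x$ is adjacent to $K-|I|$ nodes of $M_\mu$.
Among these, $\Delta+1$ nodes are \emph{guards}, which are also adjacent to all of $F$.
This is possible because $|I|\le\Delta$.
\item Every control $v$ is adjacent to all fillers.
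If $v$ received $d_v$ neighbors in (E2) and (E3), it is also adjacent to $s+\theta_v-d_v$ arbitrary pads.
This number lies between $0$ and $2s$.
\item The anchor is adjacent to all controls and all pads.
\item The tail consists of a path $p_1,\dots,p_{D-3}$ and a clique on its remaining nodes.
The node $p_1$ is adjacent to $z$, and $p_{D-3}$ is adjacent to the whole clique.
\end{enumerate}
All nodes outside $T\cup\{a,z\}$ are adjacent to $z$, and $a$ has distance $2$ from every block node.
So the diameter is $D$, attained by $a$ and the clique of the tail.

The \emph{support} of a control is the number of its open neighbors other than $a$.
A profile is \emph{regular} if $a$ is open, all pads are closed, and all open block nodes lie in one block.

\begin{lemma}\label{lem:local}
In a regular profile, the following statements hold.
\begin{enumerate}[(a)]
\item A pad or block node that has an open neighbor has gain less than $\alpha$.
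\item Let $v$ be a control with support $\sigma$.
Then $g_v\le\alpha$ if $\sigma<\theta_v$, and $g_v<\alpha$ if $\sigma\le\theta_v-2$.
If $\sigma\ge\theta_v$ and the profile is dominating, then $g_v>\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are at least $\tau+2s$ pads and block nodes.
Each of them is adjacent to all but at most $K$ of them, and at most $K$ are open.
So each has at least $\tau+2s-2K\ge\tau+2$ closed neighbors.

A control $v$ has the open neighbor $a$.
By (E4), it has exactly $\tau+\theta_v$ other neighbors, of which $\tau+\theta_v-\sigma$ are closed.
Both claims now follow from Lemma~\ref{lem:gain}(b).
\end{proof}

\begin{lemma}\label{lem:anchor}
In every profile $S\ne\{a\}$, we have $g_a>\alpha$.
Every saturated profile is dominating and contains $T\cup\{a\}$.
\end{lemma}
\begin{proof}
Suppose first that some node outside $T\cup\{a\}$ is open.
It is adjacent to at least $\tau-s-3>\alpha$ fillers.
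These have distance $2$ from $a$, so they all contribute to $g_a$.

Otherwise $S\setminus\{a\}\subseteq T$ and $r(a)\ge3$.
Call $d(z,u)$ the \emph{depth} of a tail node $u$, and fix an open $w\in T$, of depth $j\le D-2$.
Let $u\in T$ have depth $i\ge(D-1)/2$.
If $u$ and $w$ are distinct clique nodes, then $d(a,u)-d(w,u)=D-1\ge3$.
In all other cases,
\[
d(a,u)-d(w,u)=i+2-|i-j|=\min\{j+2,\ 2i+2-j\}\ge3 .
\]
So $u$ contributes at least $3$.
At most $(D-2)/2\le\ell/2$ tail nodes have depth below $(D-1)/2$, and hence $g_a\ge3\ell/2>\alpha$.

Now let $S$ be saturated.
Then $a\in S$, so every filler is within distance $2$ of $S$.
Each node of $T\setminus\{p_1\}$ has distance at least $3$ from the more than $\alpha$ fillers other than $z$, and is therefore open.
Thus $|S|\ge\ell$.
An undominated node would gain at least $2\ell>\alpha$, so $S$ is dominating.
Finally, $p_1$ has at most one closed neighbor, so it is open by Lemma~\ref{lem:gain}(b).
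\end{proof}

\subsection{Convergence Properties}
We first show that no order of moves can bypass the rule system.

\begin{lemma}\label{lem:sound}
In every convergent sequence starting at $\{a\}$, the goal $x^*$ opens.
The openings and closings of items, up to and including the first opening of $x^*$, form a solution of the rule system.
\end{lemma}
\begin{proof}
Consider the profiles of the sequence that occur before $x^*$ first opens, or all of them if it never opens.

\emph{These profiles are regular and their latch is closed.}
This holds for $\{a\}$, and we check that an IR preserves it.
The anchor never closes, by Lemma~\ref{lem:anchor}.
By Lemma~\ref{lem:local}(a), no pad opens, and a block node opens only if it has no open neighbor.
So the open block nodes stay within one block.
A latch node has support at most $K$ and does not open.

\emph{Items open only according to the rules.}
Suppose that an item $x$ opens.
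Its support is at least $K$, and at most $\Delta$ of it comes from items.
Hence $x$ has at least $\Delta+4$ open neighbors in a single block.
A filler block has at most $3$ nodes, and the block of a rule for another item contains at most $\Delta+1$ neighbors of $x$.
So the block is $M_\mu$ for a rule $\mu=(I,x,F)$.

Some guard of $M_\mu$ is open, since otherwise the support of $x$ would be at most $K-(\Delta+1)+\Delta<K$.
When this guard last opened, it had no open neighbor, so all of $F$ was closed.
Since then, $M_\mu$ has been the only block with open nodes.
By the previous paragraph, no item other than $x$ has opened in the meantime, and so $F$ is still closed.
By~\eqref{eq:clean}, the support of $x$ in the current profile $S$ is at most $K-|I|+|I\cap S|$.
Thus $I\subseteq S$, and adding $x$ is a legal move.

\emph{None of these profiles is a NE.}
Assume that one of them, $S$, is a NE.
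By Lemma~\ref{lem:anchor}, it is dominating and contains $T$.
By Lemma~\ref{lem:local}(a), no open block node has an open neighbor.
In particular, $z$ is closed.
It also follows that an open item would have support at most $\Delta\le K-2$, and an open $\rho$ would have support $0$.
So all controls are closed, by Lemma~\ref{lem:local}(b).

The fillers other than $z$ are dominated, so some block $M\ne\{z\}$ contains an open node.
The nodes of $M$ have no open neighbors, and hence all of them are open.
Then $\rho$ has support $|M|\ge2$ and opens, a contradiction.
\end{proof}

For the converse, we must handle all initial profiles, including those that encode no state of the rule system.

\begin{lemma}\label{lem:complete}
If the rule system has a solution, then the instance is weakly acyclic.
\end{lemma}
\begin{proof}
For $Y\subseteq X$, let $S_Y\coloneqq T\cup\{a\}\cup Y$.
We use two observations.
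First, while $T$ is open, every undominated node can open, because $2\ell>\alpha$.
Second, for every block $M\ne\{z\}$, there is a \emph{reset} that leads from $S_Y\cup M$ to $S_Y$.
Indeed, $S_Y\cup M$ is regular and dominating.
By Lemma~\ref{lem:local}, $\rho$ can open, then the nodes of $M$ can close, and then $\rho$ has support $0$ and can close.

\emph{Every profile leads to a NE or to $S_\emptyset$.}
Perform openings until the profile is saturated.
By Lemma~\ref{lem:anchor}, it is then dominating and contains $T\cup\{a\}$.
Now perform closings, as long as one is available and the current profile is dominating.

The anchor does not close.
Neither does a tail node, since it has an open neighbor and at most one closed neighbor.
Moreover, every dominating profile reached is saturated: the node that just closed has gain less than $\alpha$, and by Lemma~\ref{lem:gain}(b), the gains of the other closed nodes have not increased.
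So we arrive either at a NE, or at a profile that contains $T\cup\{a\}$ and has an undominated node.

In the second case, this node lies in a block $M\ne\{z\}$.
It is adjacent to all pads, to all other blocks, and to $\Lambda\cup\{\rho\}$.
These nodes are therefore closed, and the profile is regular.
Close the open nodes of $M$ that have an open neighbor.
Afterwards, every open item has support at most $\Delta\le K-2$, so we can close all items.
The closed nodes of $M$ are now undominated.
Open them and perform a reset, which leads to $S_\emptyset$.

\emph{The profile $S_\emptyset$ leads to a NE.}
We follow a solution up to the first addition of $x^*$, and represent the state $Y$ by $S_Y$.
An item can be removed, since its support in $S_Y$ is at most $\Delta$.
To apply a rule $\mu=(I,x,F)$, open the nodes of $M_\mu$.
They are undominated because $Y$ is disjoint from $F\cup\{x\}$.
The profile is now dominating, and $x$ has support $K-|I|+|I|=K$, so $x$ opens.
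If $x\ne x^*$, a reset leads to $S_{Y\cup\{x\}}$.

If $x=x^*$, every latch node has support at least $K+1$, and we open the whole latch.
Then we close the nodes of $M_\mu$, and after that all items other than $x^*$.
The resulting profile $T\cup\{a,x^*\}\cup\Lambda$ is regular and dominating.
Its open controls have support $K+2$, and its closed controls have support at most $1$.
All pads and block nodes are closed and have an open neighbor.
The anchor and the tail stay open as before.
By Lemma~\ref{lem:local}, this profile is a NE.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Take the counter of Lemma~\ref{lem:rules} with $m\coloneqq\lfloor(\alpha-D)/1350\rfloor\ge1$.
Then $K=12$ and $s=90m+54\le150m$.
Hence $9s\le\alpha-D$, and~\eqref{eq:param} holds.
The instance is weakly acyclic by Lemma~\ref{lem:complete}.
By Lemma~\ref{lem:sound}, every convergent sequence starting at $\{a\}$ has at least $2^m$ steps.
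\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
A convergent sequence can be guessed step by step in polynomial space, so its existence is in PSPACE by Savitch's theorem.
Running this test for every profile decides weak acyclicity.

For hardness, take a rule system and let $n\coloneqq3\alpha$.
Choose either $\alpha\coloneqq9s$ and $D\coloneqq4$, or $\alpha\coloneqq(9s)^{\lceil1/\varepsilon\rceil}$ and $D\coloneqq\alpha-3s\ge\alpha-\alpha^\varepsilon$.
In both cases~\eqref{eq:param} holds, and $G$ can be built in polynomial time.
If the rule system has a solution, the instance is weakly acyclic by Lemma~\ref{lem:complete}.
If it has none, then no convergent sequence starts at $\{a\}$, by Lemma~\ref{lem:sound}.
So both problems are PSPACE-hard by Lemma~\ref{lem:rules}.
\end{proof}

\section{Conclusion and Future Work}
In the SUM-game, a diameter above $\alpha$ guarantees a convergent sequence of linear length from every profile.
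For $\alpha\ge11$, convergence can already be impossible at diameter $\lfloor\alpha\rfloor$, or at $\alpha-2$ if $\alpha$ is an integer.
At diameter about $\alpha-\alpha^\varepsilon$, deciding convergence is PSPACE-complete.

For integral $\alpha$, the diameters $\alpha-1$ and $\alpha$ remain open.
We also do not know whether the exponent $\alpha-D$ has the right order when $D$ is close to $\alpha$.
Our hardness construction uses dense graphs, diameter at least $4$, and $\alpha\le n/3$, so sparse graphs, diameters $2$ and $3$, and prices closer to $n$ may behave differently.
Finally, our arguments count the nodes that contribute to a gain, and they do not carry over to the MAX-game of~\cite{ACJS}.

\end{document}
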